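\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ee}{\boldsymbol{\varepsilon}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short proof of sparse recovery\\ with the generalized error function penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou proved that, under a spherical section condition, minimizers of the generalized error function penalty converge to the sparsest solution of a linear system as the scale of the penalty tends to zero. We give a direct proof that, under the same hypotheses, the minimizer equals the sparsest solution for all values of the parameters. The proof consists of two one-line estimates. Moving away from the sparse vector lowers the penalty on its support by at most an explicit amount, and raises the penalty off its support by more than that amount.
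\end{abstract}

\section{Introduction}

A vector $\x\in\mathbb{R}^N$ with few nonzero entries can often be identified from $m\ll N$ linear measurements $A\x$. The ideal decoder is
\begin{align}
\min_{\z\in\mathbb{R}^N}\norm{\z}_0\quad\text{subject to}\quad A\z=A\x. \label{l0}
\end{align}
In practice the discontinuous objective is replaced by the $\ell_1$-norm or by a concave penalty. Zhou \cite{zhou} proposed the generalized error function (GERF) penalty with shape $p>0$ and scale $\sigma>0$,
\begin{align*}
J_{p,\sigma}(\z)=\sum_{j=1}^N\Phi_{p,\sigma}(|z_j|),\qquad
\Phi_{p,\sigma}(u)=\int_0^u e^{-(\tau/\sigma)^p}\,d\tau,
\end{align*}
and the decoder
\begin{align}
\min_{\z\in\mathbb{R}^N}J_{p,\sigma}(\z)\quad\text{subject to}\quad A\z=A\x. \label{gerf}
\end{align}

We take the main theorem of \cite{zhou} to be its Theorem 3, the only one of its four theorems that is proved there rather than referred to earlier work. (We follow the arXiv version.) Let $q\in(1,\infty]$, let $\Delta_q(A)$ be the spherical section constant of Definition \ref{ssp} below, and assume that $\norm{\x}_0<2^{\frac{q}{1-q}}\Delta_q(A)$. The theorem states that $\x$ is the unique solution of \eqref{l0}, and that solutions $\hat\x$ of \eqref{gerf} tend to $\x$ as
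\[
\alpha_{p,\sigma}=\sigma\,\mathrm{erf}_p^{-1}(1-1/N)\to0,
\qquad\text{where }\mathrm{erf}_p=\Phi_{p,1}/\Gamma(1+1/p).
\]
It is deduced from the bound
\begin{align}
\norm{\hat\x-\x}_q\le
\frac{N\alpha_{p,\sigma}}{\Delta_q(A)^{1-1/q}-\lceil\Delta_q(A)-1\rceil^{1-1/q}}. \label{old}
\end{align}

\subsection{Contribution}

The proof in \cite{zhou} separates large from small entries at the level $\alpha_{p,\sigma}$, which is determined by the penalty. We separate them at the level $k^{-1/q}\norm{\vv}_q$, where $k=\norm{\x}_0$ and $\vv$ is the error vector. This has two consequences.
\begin{enumerate}[(i)]
\item The theorem follows in a few lines from the inequalities of H\"older and Jensen, with the right side of \eqref{old} replaced by $0$ for all $p$ and $\sigma$. No recovery result is quoted in the proof.
\item The same lines apply to every nondecreasing concave penalty that vanishes only at zero. This class includes $\ell_0$, so uniqueness in \eqref{l0} needs no separate argument.
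\end{enumerate}

\subsection{Related Work}

The use of the ratio $\norm{\vv}_1/\norm{\vv}_2$ on the kernel to guarantee $\ell_1$ recovery appears in Kashin and Temlyakov \cite{kt} and Y.~Zhang \cite{yzhang}. We know of two routes from the literature to the theorem.
\begin{itemize}
\item The proof in \cite{zhou} uses a proposition on \eqref{l0} and three lemmas. The lemmas bound kernel vectors with few large entries, count the large entries of a vector with small penalty, and bound the penalty of a minimizer. This extends the case $q=2$ treated by Malek-Mohammadi et al.\ \cite{malek}, and the counting idea is already in \cite{sl0}. The sequel \cite{unified} states the same asymptotic conclusion for further penalties.

\item One can also chain three known results. The hypothesis implies the $\ell_1$ null space property \cite[Proposition 1]{zy}. By passing to the $k$ largest entries of a kernel vector, one transfers that property to concave penalties, as shown by Gribonval and Nielsen \cite{gn}; see also \cite[Proposition 4.6]{tw}. The transferred property implies exact recovery \cite{gn}. This chain is not noted in the preprints \cite{zhou,unified}, but it means that exact recovery is already a consequence of published work.
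\end{itemize}
Our contribution is therefore the proof rather than the statement. Compared with the first route, it removes the three lemmas, the separate treatment of $\ell_0$, the rounding of $\Delta_q(A)$ and the limit. The second route is itself elementary, and the saving over it is smaller: we need neither null space property, and we do not sort the entries or exchange the support for another set.

The use of subadditivity is standard \cite{gn}. Averaging the entries on the support and capping those off it also occur in a longer majorization argument of Tran and Webster for nonseparable penalties \cite[Section 3.1]{tw}. What we add is one explicit level at which both operations can be carried out.

\subsection{Terminologies and Outline}

For $S\subseteq[N]=\{1,\dots,N\}$, the vector $\vv_S$ is obtained from $\vv$ by setting the entries in the complement $S^c$ to zero. The number of nonzero entries of $\vv$ is $\norm{\vv}_0$. When $q=\infty$ we read $1/q=0$ and $q/(q-1)=1$.

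Section 2 records two scalar inequalities, and Section 3.1 proves the main theorem. Sections 3.2 and 3.3, which are not needed for that proof, cover the other three theorems of \cite{zhou}. Section 4 concludes.

\section{Properties of the Penalty}

Call $\Phi:[0,\infty)\to[0,\infty)$ \emph{admissible} if it is concave, nondecreasing, and vanishes exactly at $0$, and put $J(\z)=\sum_j\Phi(|z_j|)$. Each $\Phi_{p,\sigma}$ is admissible, since its derivative is positive and decreasing. So is $\Phi(u)=1_{\{u>0\}}$, which gives $J=\norm{\cdot}_0$.

For $t>0$, concavity and $\Phi(0)=0$ give
\begin{align}
\Phi(u)\ge\frac{u}{t}\,\Phi(t)\qquad(0\le u\le t). \label{chord}
\end{align}
Adding this inequality for $u$ and for $t-u$ shows that $\Phi$ is subadditive. As $\Phi$ is nondecreasing, it follows that
\begin{align}
\Phi(|a|)-\Phi(|b|)\le\Phi(|b-a|)\qquad(a,b\in\mathbb{R}). \label{sub}
\end{align}

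\section{Recovery Analysis}

\subsection{Spherical Section Property}

\begin{definition}[\cite{zhou}]\label{ssp}
Let $q\in(1,\infty]$. A matrix $A\in\mathbb{R}^{m\times N}$ has the spherical section property with constant $\Delta_q(A)$ if $(\norm{\vv}_1/\norm{\vv}_q)^{\frac{q}{q-1}}\ge\Delta_q(A)$ for every nonzero $\vv\in\mathrm{Ker}(A)$.
\end{definition}

\begin{theorem}\label{main}
Suppose that $A$ has this property and that $k=\norm{\x}_0<2^{\frac{q}{1-q}}\Delta_q(A)$. Then, for every admissible $\Phi$,
\[
J(\z)>J(\x)\qquad\text{whenever } A\z=A\x \text{ and } \z\ne\x.
\]
In particular, $\x$ is the unique solution of \eqref{l0}, and it is the unique solution of \eqref{gerf} for all $p,\sigma>0$.
\end{theorem}

\begin{proof}
The case $k=0$ is trivial. Otherwise put $S=\mathrm{supp}(\x)$, $\vv=\z-\x$ and $t=k^{-1/q}\norm{\vv}_q>0$. The hypothesis gives $\norm{\vv}_1>2k^{1-1/q}\norm{\vv}_q$, and H\"older's inequality gives $\norm{\vv_T}_1\le|T|^{1-1/q}\norm{\vv}_q$. Hence
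\begin{align}
\norm{\vv}_1>2kt,\qquad\text{and}\qquad \norm{\vv_T}_1\le|T|\,t\quad\text{for all }T\supseteq S. \label{level}
\end{align}
On the support, \eqref{sub}, Jensen's inequality and \eqref{level} with $T=S$ yield
\begin{align}
J(\x)-J(\z_S)\le J(\vv_S)\le k\,\Phi\big(\norm{\vv_S}_1/k\big)\le k\,\Phi(t). \label{on}
\end{align}
Off the support, take $T=S\cup\{j:|v_j|>t\}$. Monotonicity on $T\setminus S$, \eqref{chord} on $T^c$, and then \eqref{level} yield
\begin{align}
J(\z_{S^c})=J(\vv_{S^c})
\ge\Big(|T|-k+\frac{\norm{\vv_{T^c}}_1}{t}\Big)\Phi(t)
\ge\Big(\frac{\norm{\vv}_1}{t}-k\Big)\Phi(t)>k\,\Phi(t). \label{off}
\end{align}
Therefore $J(\z)=J(\z_S)+J(\z_{S^c})>J(\x)$.
\end{proof}

Thus $\hat\x=\x$ for all parameters. This proves \eqref{old} and Theorem 3 of \cite{zhou} for every $q\in(1,\infty]$, whether $p$ is fixed or varies with $\sigma$.

\medskip
\noindent{\bf Remark.} The matrix enters only through the first inequality in \eqref{level}. So for $k\ge1$ and any $\z$, the condition $J(\z)\le J(\x)$ forces $\norm{\z-\x}_1\le2k^{1-1/q}\norm{\z-\x}_q$. Suppose that $\norm{\y-A\x}_2\le\delta$ and that $\hat\x$ minimizes $J(\z)$ subject to $\norm{\y-A\z}_2\le\delta$. Since $\norm{A(\hat\x-\x)}_2\le2\delta$, we get
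\[
\norm{\hat\x-\x}_q\le 2\delta/\rho,\qquad
\rho=\min\{\norm{A\vv}_2:\norm{\vv}_q=1,\ \norm{\vv}_1\le2k^{1-1/q}\}.
\]
Under the hypotheses of Theorem \ref{main}, $\rho>0$ by compactness. This is the bound of \cite[Theorem 1]{zy} for $\ell_1$-minimization, with the same constant for every admissible penalty. See \cite{ljg} for earlier robustness results for general penalties.

\subsection{Null Space Property}

The estimates \eqref{on} and \eqref{off} also give the known comparison with $\ell_1$ \cite{gn,tw}, which is Theorem 2 of \cite{zhou}.

\begin{proposition}
Let $\Phi$ be admissible and $\vv\in\mathbb{R}^N$. If $\norm{\vv_S}_1<\norm{\vv_{S^c}}_1$ for all $S$ with $|S|\le s$, then $J(\vv_S)<J(\vv_{S^c})$ for all such $S$.
\end{proposition}

\begin{proof}
We have $\vv\ne\mathbf{0}$, which settles the case $S=\emptyset$. Let $1\le k=|S|\le s$ and $t=\max_{T\supseteq S}\norm{\vv_T}_1/|T|>0$. The mean of $|v_j|$ over $T$ is the average of its means over the $k$-element subsets of $T$, and each of these is less than $\norm{\vv}_1/(2k)$. So \eqref{level} holds, and $J(\vv_S)\le k\Phi(t)<J(\vv_{S^c})$ as in \eqref{on} and \eqref{off}.
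\end{proof}

\noindent{\bf Remark.} Theorem 1 of \cite{zhou} says that every $s$-sparse vector is the unique minimizer for its own measurements if and only if $J(\vv_S)<J(\vv_{S^c})$ for all nonzero $\vv\in\mathrm{Ker}(A)$ and $|S|\le s$. We recall the standard argument \cite{gn}. For necessity, compare $\x=\vv_S$ with $\z=-\vv_{S^c}$. For sufficiency, \eqref{sub} gives
\begin{align}
J(\x)-J(\x+\vv)\le J(\vv_S)-J(\vv_{S^c}),\qquad S=\mathrm{supp}(\x). \label{split}
\end{align}

\subsection{Restricted Invertibility Factor}

For completeness we also prove Theorem 4 of \cite{zhou}. The result and the argument are due to C.-H.~Zhang and T.~Zhang \cite{zz}; we only arrange the two steps so that they come from one inequality. Let $J=J_{p,\sigma}$, $\lambda>0$ and $\y=A\x+\ee$, and let $\hat\x$ be a global minimizer of $\frac1{2m}\norm{\y-A\z}_2^2+\lambda J(\z)$.

\begin{definition}[\cite{zz}]
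The $\eta$ null consistency condition holds if $\z=\mathbf{0}$ minimizes $\frac1{2m}\norm{\ee/\eta-A\z}_2^2+\lambda J(\z)$. The restricted invertibility factor is
\[
\mathrm{RIF}_q(\xi,S)=\inf\Big\{\frac{|S|^{1/q}\norm{A^TA\vv}_\infty}{m\norm{\vv}_q}: J(\vv_{S^c})<\xi J(\vv_S)\Big\}.
\]
\end{definition}

\begin{theorem}
Assume $\eta$ null consistency for some $\eta\in(0,1)$, and put $S=\mathrm{supp}(\x)$ and $\xi=\frac{1+\eta}{1-\eta}$. Then for all $q\ge1$,
\[
\norm{\hat\x-\x}_q\le\frac{(1+\eta)\lambda|S|^{1/q}}{\mathrm{RIF}_q(\xi,S)},
\]
where the right side is $+\infty$ if the denominator vanishes.
\end{theorem}

\begin{proof}
We may assume that $\vv=\hat\x-\x\ne\mathbf{0}$. For every $\z$, null consistency and the comparison of $\hat\x$ with $\hat\x-\z$ give, respectively,
\begin{align*}
\tfrac1m\langle\ee,A\z\rangle&\le\tfrac{\eta}{2m}\norm{A\z}_2^2+\lambda\eta J(\z),\\
\tfrac1m\langle A\vv-\ee,A\z\rangle&\le\tfrac1{2m}\norm{A\z}_2^2+\lambda\big[J(\hat\x-\z)-J(\hat\x)\big].
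\end{align*}
Add these inequalities. In the sum, first take $\z=\pm\tau\mathbf{e}_j$ with $\mathbf{e}_j$ a coordinate vector, use \eqref{sub} and $\Phi_{p,\sigma}(\tau)\le\tau$, divide by $\tau$, and let $\tau\downarrow0$. This gives $\norm{A^TA\vv}_\infty/m\le(1+\eta)\lambda$. It remains to show that $J(\vv_{S^c})<\xi J(\vv_S)$. Taking $\z=\vv$ in the sum and using \eqref{split}, we get
\[
\tfrac{1-\eta}{2m}\norm{A\vv}_2^2\le\lambda\big[(1+\eta)J(\vv_S)-(1-\eta)J(\vv_{S^c})\big],
\]
which suffices if $A\vv\ne\mathbf{0}$. If $A\vv=\mathbf{0}$, minimality gives $J(\hat\x)\le J(\x)$, so $J(\vv_{S^c})\le J(\vv_S)$ by \eqref{split}. Then $J(\vv_S)>0$ because $\vv\neq\mathbf{0}$, and the strict inequality follows from $\xi>1$.
\end{proof}

\section{Conclusion}

Under the spherical section hypothesis of \cite{zhou}, GERF minimization is exact for every shape and scale, because the number $k\Phi(t)$ separates the possible decrease of the penalty on the support from its increase off the support. Any advantage of one choice of $p$ and $\sigma$ over another must therefore come from sparsity levels beyond this hypothesis, from noise, or from the behavior of the algorithm used.

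\end{document}
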